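\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VCG}{\mathrm{VCG}}
\newcommand{\WAL}{\mathrm{WAL}}

\title{Truthful Mechanisms with Competitive Revenue\\ for Random-Order Weighted Bipartite Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online weighted bipartite matching, a known set of $m$ items is sold to a known number of unit-demand bidders who arrive in random order. Reiffenh\"auser's truthful mechanism for this problem is $e$-competitive for welfare and charges each bidder his VCG price in the market seen so far. We ask how much of the offline VCG \emph{revenue} can be collected online.

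Her mechanism may collect only a $1/m$ fraction. We give a different truthful mechanism that collects a constant fraction in expectation on every instance, without any prior on the values. The constant we prove is $2^{-56}$, and the mechanism takes exponential time. Mixing the two mechanisms gives a welfare ratio arbitrarily close to $e$ together with a constant revenue ratio.

If every item comes in $B\ge2$ copies, the situation changes. Her mechanism, unmodified, then earns at least $1/41$ of the revenue of any Walrasian equilibrium. A polynomial-time variant obtains a $1-O(\sqrt{\log B/B})$ fraction of both this revenue and the optimal welfare, regardless of the number of items.
\end{abstract}

\section{Introduction}

A seller owns a set of items and meets bidders one at a time, in uniformly random order. Each bidder wants at most one item and has a private value for each of them. On his arrival, the seller must decide what he receives and what he pays. Reiffenh\"auser~\cite{R19} showed that a truthful mechanism can obtain a $1/e$ fraction of the optimal welfare in this setting, which is best possible even for a single item. At every step after a sampling phase, her mechanism runs the Vickrey--Clarke--Groves (VCG) auction on the arrived bidders and the unsold items, and carries out the result for the newest bidder.

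The mechanism thus imitates VCG in its payments as well as in its assignments, and one may ask whether it also inherits a constant share of the revenue of VCG. For a single item it does, and online revenue guarantees for identical items go back to Hajiaghayi, Kleinberg and Parkes~\cite{HKP04}. For different items, the question seems not to have been raised.

A small example shows the difficulty. Give each item one bidder who wants only that item and values it at $2$, and add a bidder who values every item at $1$. Offline, this last bidder wins nothing but forces every price up to $1$. Online, he exerts no pressure as long as a single available item lacks its own bidder. As a result, the mechanism of~\cite{R19} collects at most $1$ in total.

To do better, a mechanism has to use the values of one bidder to price many items at once. In general it does not know which bidders to use, or how far their values lie above the prices they would set. We learn this from a second group of bidders. The main obstacle is overfitting, since there may be any number of candidate price setters. We show that the loss from overfitting is at most a constant times the revenue of a VCG auction on a randomly sparsified market. Randomizing between that auction and one with learned reserve prices therefore works on every instance.

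\section{Related Work}

For welfare without incentives, Korula and P\'al~\cite{KP09} gave a constant competitive ratio for random-order weighted bipartite matching, and Kesselheim et al.~\cite{KRTV13} reached $e$. The truthful ratio was improved from logarithmic~\cite{KV12} to $e$ in~\cite{R19}. Recent work treats XOS bidders~\cite{RS26}, linear matroid constraints~\cite{BDLSV26}, approximate offline solvers~\cite{Xu26} and incentives about arrival times~\cite{CG26}. The objective in all of these papers is welfare.

With $B$ copies of a single item, Kleinberg~\cite{K05} showed that the best achievable fraction of the welfare is $1-\Theta(1/\sqrt B)$. For $m$ different items, the results of Kesselheim et al.~\cite{KRTV14} on packing problems give $1-O(1/\sqrt B)$ without incentives, and $1-O(\sqrt{\log m/B})$ with truthfulness.

The closest work on revenue is that of Hajiaghayi et al.~\cite{HKP04}. They are $4$-competitive with the Vickrey revenue for one item, and constant-competitive for identical items against the best single price that sells at least two of them. Eden et al.~\cite{EFV15} add budgets. Koutsoupias and Pierrakos~\cite{KP13} obtain online auctions for digital goods by rerunning an offline auction on each prefix of the bidders. Our Algorithm~\ref{alg:frame} combines their idea with the Independency Lemma of~\cite{R19}.

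Learning prices from a random sample of bidders is due to Goldberg et al.~\cite{GHKSW06}. Balcan et al.~\cite{BBHM08} analyze it for general classes of prices, with an error that grows with the complexity of the class and the range of the values. Our guarantee has no such error term. Raising VCG prices by withholding supply is the idea of Roughgarden et al.~\cite{RTY12}, who assume independent regular distributions. Hartline~\cite{H26} notes that VCG revenue in matching markets can drop when a value rises.

\section{Notation and Preliminaries}

\paragraph{Problem Definition}
There are a set $I$ of $n$ bidders, a set $J$ of $m$ items and values $w(i,j)\ge0$. The mechanism knows $J$ and $n$. Bidders arrive in uniformly random order and report their values on arrival. For $A\subseteq I$ and $X\subseteq J$, we write $\OPT(A,X)$ for the maximum weight of a matching in the \emph{market} $(A,X)$. For a vector $x$ we let $x(Y)=\sum_{j\in Y}x_j$. We write $X+j$ for $X\cup\{j\}$ and $X-j$ for $X\setminus\{j\}$, and $a^+=\max\{a,0\}$.

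\paragraph{Strategic Setting}
A bidder's utility is his value for the item he receives minus his payment. We call a mechanism \emph{truthful} if, for every arrival order and every outcome of its coins, reporting the true values is a dominant strategy and gives nonnegative utility. Payments are nonnegative. As in~\cite{R19}, bidders cannot change their arrival times.

\paragraph{Offline Mechanism}
The marginal values of an item and of a bidder are
\[
h_j(A,X)=\OPT(A,X+j)-\OPT(A,X-j),\qquad a_i(A,X)=\OPT(A+i,X)-\OPT(A-i,X).
\]
VCG chooses an optimal matching and charges the winner $i$ of $j$ the price $h_j(A-i,X)$, which leaves him utility $a_i(A,X)$. Unsold items have price $0$. The total revenue is denoted by $\VCG(A,X)$.

A \emph{(Walrasian) equilibrium} of $(A,X)$ is a pair of nonnegative vectors $(u,p)$ with $u_i+p_j\ge w(i,j)$ for all $i,j$ and $u(A)+p(X)=\OPT(A,X)$. By complementary slackness, equality holds on the edges of every optimal matching, and $u$ and $p$ vanish on its unmatched vertices. We use two classical facts.
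\begin{itemize}
\item[(F1)] $h_j(A,X)$ does not decrease when bidders are added or items are removed~\cite{S62}.
\item[(F2)] The VCG utilities and prices form an equilibrium, and no equilibrium has a smaller price on any item~\cite{L83}.
\end{itemize}

\begin{lemma}\label{lem:basic}
Let $(u,p)$ be the VCG equilibrium of $(A,X)$, where $A\ne\emptyset$.
\begin{itemize}
\item[(a)] $p_j=\min_{i\in A}h_j(A-i,X)$ for every $j\in X$.
\item[(b)] If $p_j>0$, then some bidder $c$ other than the winner of $j$ has $w(c,j)=u_c+p_j$. We fix one such bidder and call him the \emph{witness} of $j$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $\OPT(A-i,X)=u(A-i)+p(X)$, while weak duality gives $\OPT(A-i,X-j)\le u(A-i)+p(X-j)$. Hence $h_j(A-i,X)\ge p_j$ for all $i$. Equality holds for the winner of $j$. If $j$ is unsold, then $h_j(A,X)=0$, and equality holds for all $i$ by (F1).

(b) Otherwise we could lower $p_j$ slightly and raise the winner's utility by the same amount, contradicting (F2).
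\end{proof}

\section{Our Results}

We write $\OPT$ and $\VCG$ for the values in the full market. Expectations are over the arrival order and the mechanism's coins. Our starting point is that the known mechanism is not competitive for revenue.

\begin{proposition}\label{prop:star}
For every $m$ there is an instance with $m$ items and $\VCG=m$ on which the mechanism of~\cite{R19} earns at most $1$, for every arrival order and every length of its sampling phase.
\end{proposition}

\begin{theorem}\label{thm:main}
There is a truthful mechanism for random-order weighted bipartite matching whose expected revenue is at least $2^{-56}\,\VCG$ on every instance. For each $\varepsilon\in(0,1)$, there is a truthful mechanism with expected welfare at least $\frac{1-\varepsilon}{e}\OPT$ and expected revenue at least $2^{-57}\varepsilon\,\VCG$.
\end{theorem}

We have not optimized the constant. These mechanisms solve an optimization problem for which we only know an exponential-time method.

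The next two results concern the case that each of the $m$ items has $B$ identical copies. They run in time polynomial in $n$, $m$ and $B$. They also compete with a larger benchmark, the maximum revenue $\WAL\ge\VCG$ of a Walrasian equilibrium.

\begin{theorem}\label{thm:two}
If every item has $B\ge2$ copies, then the $e$-competitive mechanism of~\cite{R19}, run with sufficiently many dummy bidders, has expected revenue at least $\WAL/41$.
\end{theorem}

\begin{theorem}\label{thm:large}
If every item has $B$ copies, then for each $\lambda\ge2$ there is a truthful mechanism with
\[
\E[\text{welfare}]\ge\Big(1-\frac{2\lambda+4}{\sqrt B}\Big)\OPT,\qquad
\E[\text{revenue}]\ge\Big(1-\frac{2\lambda+3}{\sqrt B}-e^{-\lambda^2/8}\Big)\WAL .
\]
For $B\ge3$ and $\lambda=2\sqrt{\ln B}$, both factors are at least $1-(4\sqrt{\ln B}+4)/\sqrt B$.
\end{theorem}

For constant $\lambda$, the welfare loss has the optimal order~\cite{K05}. In the matching case, this removes the dependence on $m$ from the truthful bound of~\cite{KRTV14}.

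Finally, for identical items the benchmark of~\cite{HKP04} is within a factor $2$ of the best VCG revenue over all subsets of the supply. For different items, that benchmark is out of reach.

\begin{proposition}\label{prop:sub}
No truthful mechanism, even offline, is $o(\log m)$-competitive with $\max_{X\subseteq J}\VCG(I,X)$.
\end{proposition}

\section{The Mechanism}

All our mechanisms are instances of Algorithm~\ref{alg:frame}. It takes a truthful offline auction and a rule that says which items are on display.

\begin{algorithm}[ht]
\caption{The online frame}\label{alg:frame}
For $t=1,\dots,n$:
\begin{itemize}
\item Form the \emph{display} $X_t$, a multiset of at most $t$ copies of items that are in stock. It depends only on $t$ and the current stock.
\item Read the report of the arriving bidder $i_t$, and set $I_t=\{i_1,\dots,i_t\}$.
\item Run the offline auction on $(I_t,X_t)$ with fresh coins. Pair the unsold copies with distinct bidders of $I_t$ who won nothing.
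\item If $i_t$ wins a copy, sell it to him at the auction's price. If he is paired with an unsold copy, discard it. In both cases the stock of that item drops by one. Nothing else is carried out.
\end{itemize}
\end{algorithm}

The \emph{$k$-display} is empty for $t\le k$ and consists of the entire stock afterwards. Here $k$ must be at least the total number of copies. The mechanism of~\cite{R19} uses the $\lfloor n/e\rfloor$-display and VCG, with an optimal matching that assigns every displayed copy. For Theorem~\ref{thm:main} we use the $n/2$-display and Algorithm~\ref{alg:auction}, with the constants
\[
\delta=2^{-7},\qquad \alpha=2^{-12}.
\]

\begin{algorithm}[ht]
\caption{The offline auction on a market $(A,X)$}\label{alg:auction}
\begin{itemize}
\item Independently make each bidder a \emph{guide} (set $C$) with probability $1/2$, a \emph{trainer} (set $S$) with probability $1/4$, or a \emph{customer} (set $R$) with probability $1/4$. Let $Q=S\cup R$.
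\item Put each item of $X$ into $Y$ independently with probability $\delta$.
\item Toss a fair coin to choose one of the following.
\begin{itemize}
\item[] \textbf{Sparse auction.} Put each item of $Y$ into $Z$ independently with probability $\alpha^2$. Keep each edge between $C$ and $Y$ independently with probability $\alpha$, and keep all edges between $Q$ and $Y$. Run VCG on $(A,Z)$ using only kept edges.
\item[] \textbf{Reserve auction.} For $v\in[0,\infty)^C$, let $r_j(v)=\max_{c\in C}(w(c,j)-v_c)^+$, or $0$ if $C=\emptyset$. Choose $v$ to maximize
\[
\Phi(v)=\sum_{j\in Y}\Big(\min\{r_j(v),h_j(S,Y)\}-30\alpha\, r_j(v)\Big).
\]
Run VCG on $(Q,Y)$ with reserve prices $q_j=\alpha\, r_j(v)$. Carry out only the sales to customers.
\end{itemize}
\end{itemize}
\end{algorithm}

VCG with reserves $q$ means VCG for the values $(w(i,j)-q_j)^+$, using no edge of value zero, with $q_j$ added to the price of $j$. The number $v_c$ is a guess for the utility of guide $c$ in the full market. The objective $\Phi$ rewards the part of $r_j(v)$ that the trainers would pay, and it penalizes high reserves. Its maximum is attained, since it is continuous and we may assume $v_c\le\max_j w(c,j)$. Once we fix which guide, if any, determines each $r_j$, maximizing $\Phi$ is a linear program.

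\paragraph{Feasibility and Truthfulness}
The sparse auction is VCG over a set of matchings chosen independently of the reports. In the reserve auction, guides and trainers receive nothing, and customers face VCG with reserves they cannot influence. So Algorithm~\ref{alg:auction} is truthful. In Algorithm~\ref{alg:frame}, the display $X_t$ does not depend on the report of $i_t$, and this bidder takes part in only one auction that affects him. Hence Algorithm~\ref{alg:frame} is truthful as well. It is feasible because each step removes at most one copy, of an item that is in stock.

\section{The Mechanism's Independency Property}

\subsection{Assumptions and Definitions}
We adopt two conventions from~\cite{R19}. First, $n$ may be made as large as we like by inserting dummy bidders of value zero at uniformly random positions. This changes neither $\OPT$ nor the equilibrium prices, and dummies pay nothing. Second, all ties, including the pairing in Algorithm~\ref{alg:frame}, are broken by identifiers that are independent of the arrival order. Random labels serve this purpose. The computation in step $t$ then depends on the set $I_t$, but not on the order within it.

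\subsection{The Independency Lemma}
The following is the Independency Lemma of~\cite{R19}, stated for an arbitrary offline auction. Discarding copies is what keeps it valid for auctions that leave items unsold.

\begin{lemma}\label{lem:indep}
In Algorithm~\ref{alg:frame}, the stock before step $t$ is independent of $I_t$. Given both, $i_t$ is uniform in $I_t$. Consequently:
\begin{itemize}
\item[(a)] Given the stock, each displayed copy is removed in step $t$ with probability $1/t$, and these events are disjoint.
\item[(b)] The expected revenue of step $t$ is $1/t$ times the expected revenue of the offline auction on $(I_t,X_t)$. The same holds for welfare.
\end{itemize}
\end{lemma}
\begin{proof}
Let $z_t$ be the stock after step $t$. Assume inductively that $z_{t-1}$ is independent of $I_{t-1}$, which is trivial for $t=1$. For every set $A$ of $t$ bidders and every $i\in A$,
\[
\Pr[I_t=A,\ i_t=i,\ z_{t-1}=z]=\frac{\Pr[z_{t-1}=z]}{\binom n{t-1}(n-t+1)} .
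\]
The right side depends on neither $A$ nor $i$, which proves the first two claims. Now fix $A$, $z$ and the coins of step $t$. Then each displayed copy is won by, or paired with, its own bidder in $A$. This gives (a) and (b). It also shows that the law of $z_t$ given $I_t=A$ and $z_{t-1}=z$ does not depend on $A$. So $z_t$ is independent of $I_t$.
\end{proof}

Consider the $k$-display, and treat each copy as a separate item. For $t>k$, part (a) gives
\begin{equation}\label{eq:avail}
\Pr[j\in X_t]=\prod_{l=k+1}^{t-1}\Big(1-\frac1l\Big)=\frac k{t-1},\qquad
\Pr[j,j'\in X_t]=\prod_{l=k+1}^{t-1}\Big(1-\frac2l\Big)\le\Big(\frac k{t-1}\Big)^2
\end{equation}
for distinct $j$ and $j'$.

\section{Implications and Proof Outline}

In this section and the next, $(u,p)$ is the VCG equilibrium of the full market, and $o(j)$ is the winner of item $j$. By Lemma~\ref{lem:indep}, Theorem~\ref{thm:main} reduces to an offline statement.

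\begin{proposition}\label{prop:offline}
Let $X\subseteq J$ be fixed, and let $A\subseteq I$ be a random set that contains any two given bidders with probability at least $1/4$. Then Algorithm~\ref{alg:auction} on $(A,X)$ has expected revenue at least $2^{-55}p(X)$.
\end{proposition}

The proof has four parts. First, the maximum of $\Phi$ is at least a constant times $p(X)$, because the true utilities $u$ are a good choice for $v$. Second, the sparse auction earns money on every item that has a high marginal value both to the guides and to the other bidders. Third, up to a multiple of that revenue, reserves fitted to the trainers also suit the customers. This is the central step. Fourth, customers actually pay a share of those reserves, although they are free to switch to cheaper items.

\section{Proof of the Main Theorem}

\subsection{Value of the Training Objective}

\begin{lemma}\label{lem:signal}
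Under the assumptions of Proposition~\ref{prop:offline}, $\E[\max_v\Phi(v)]\ge2^{-13}p(X)$.
\end{lemma}
\begin{proof}
Take $v_c=u_c$ for all $c\in C$. Then $r_j(v)\le p_j$, with equality if $p_j>0$ and the witness of $j$ is a guide.

For $i\in S$, let $e_i(Y)=(a_i(S,Y)-u_i)^+$. If $i$ is unmatched in an optimal matching of $(S,Y)$, then $e_i(Y)=0$. If he is matched to $j'$, then $a_i(S,Y)\le w(i,j')\le u_i+p_{j'}$. Therefore
\begin{equation}\label{eq:luck}
\sum_{i\in S}e_i(Y)\le p(Y).
\end{equation}
Let $j\in Y$ have $p_j>0$ and $i=o(j)\in S$. From $\OPT(S,Y)\ge w(i,j)+\OPT(S-i,Y-j)$ and $w(i,j)=u_i+p_j$ we get
\[
h_j(S,Y)\ge w(i,j)-a_i(S,Y-j)\ge p_j-e_i(Y-j).
\]
Call $j$ \emph{supported} if $p_j>0$, $o(j)\in S$ and the witness of $j$ is in $C$. Then
\[
\Phi(v)\ge\sum_{j\in Y\text{ supported}}p_j-\sum_{j\in Y:\ p_j>0,\ o(j)\in S}e_{o(j)}(Y-j)-30\alpha\,p(Y).
\]
An item with $p_j>0$ is supported with probability at least $\frac14\cdot\frac14\cdot\frac12=\frac1{32}$, independently of $Y$. For fixed $S$ and $i\in S$, the event $j\in Y$ is independent of $Y-j$, so
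\[
\E\big[\mathbf 1_{j\in Y}\,e_i(Y-j)\big]=\frac\delta{1-\delta}\,\E\big[\mathbf 1_{j\notin Y}\,e_i(Y)\big]\le\frac1{127}\E[e_i(Y)].
\]
Different items have different winners. Hence~\eqref{eq:luck} bounds the expectation of the second sum by $\delta p(X)/127$. Altogether,
\[
\E[\Phi(v)]\ge\delta\Big(\frac1{32}-\frac1{127}-\frac{30}{4096}\Big)p(X)\ge\frac\delta{64}\,p(X).\qedhere
\]
\end{proof}

\subsection{Revenue of the Sparse Auction}

For the next three lemmas we condition on $C$, $Q$ and $Y$. Each bidder of $Q$ is then a customer independently with probability $1/2$. Abbreviate $h_j=h_j(Q,Y)$, and let $T$ be the conditional expected revenue of the sparse auction. Let $g_j$ be the marginal value $h_j(C,Z)$ computed with kept edges only.

\begin{lemma}\label{lem:sparse}
$T\ge\alpha^2\,\VCG(Q,Y)$ and $T\ge\alpha^2\sum_{j\in Y}\E[\min\{h_j,g_j\}]$.
\end{lemma}
\begin{proof}
We may assume $Q\neq\emptyset$. Let $p^0$ be the VCG prices of $(Q,Y)$, and give deleted edges value zero. By Lemma~\ref{lem:basic}(a), the price of $j\in Z$ in the sparse auction is $\min_ih_j(A-i,Z)$. We bound each term using (F1) and Lemma~\ref{lem:basic}(a). For $i\in C$, the term is at least $h_j\ge p^0_j$. For $i\in Q$, it is at least $g_j$, and also at least $h_j(Q-i,Y)\ge p_j^0$. So the price is at least $p^0_j$ and at least $\min\{h_j,g_j\}$. The event $j\in Z$ has probability $\alpha^2$ and is independent of $g_j$.
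\end{proof}

\subsection{From Trainers to Customers}

Fix an optimal matching $\mu$ of $(Q,Y)$ that does not depend on how $Q$ is split into $S$ and $R$. Let $Y_R$ be the set of items that $\mu$ assigns to customers.

\begin{lemma}\label{lem:general}
Let $v\in[0,\infty)^C$ depend arbitrarily on the split of $Q$. Put $r=r(v)$ and $f_j=\min\{r_j,h_j\}$. Then
\[
\E[f(Y_R)]\ge\frac16\E[f(Y)]-4\alpha\,\E[r(Y)]-\frac{3T}{\alpha^3}.
\]
\end{lemma}

The proof treats one price level at a time. It uses a union bound weighted by description length, as in Occam's razor~\cite{BEHW87}. The new step is to bound the description length by the competition among the guides.

\begin{proof}
Fix a level $\theta>0$, and let
\[
H=\{j\in Y:h_j>\theta\},\qquad \tau=\E\big|\{j\in H:g_j\ge\theta/2\}\big| .
\]
For a guide $c$ and an item $j$, define the \emph{window} $W(c,j)=\{j'\in Y: w(c,j')>w(c,j)-\theta/2\}$. It contains $j$.

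\medskip\noindent\emph{Step 1: Scans.}
A \emph{scan} starts with $V=\emptyset$ and with load $\ell_j=0$ on each $j\in H$. It visits the guides in a fixed order. At the turn of $c$, call $j\in H\setminus V$ \emph{open} if $w(c,j)>\theta$ and $\ell_j<1$. Every open $j$ gets the weight
\[
\omega(c,j)=(1-\alpha)^{|W(c,j)\setminus V|},
\]
which is added to $\ell_j$. The scan then either passes, or picks one open item $j$ and adds $W(c,j)$ to $V$. A scan is determined by its sequence of choices. From now on, $V$ and $\ell_j$ denote final values, and $\Lambda=\sum_j\ell_j$. Note that $\ell_j\le2$.

Define a distribution $\pi$ on scans as follows. At each turn, passing has weight $1$, picking $j$ has weight $\omega(c,j)$, and a choice is made with probability proportional to its weight. The weights of the choices of a scan multiply to $(1-\alpha)^{|V|}$. The normalizing factors $1+\sum_j\omega(c,j)$ multiply to at most $e^{\Lambda}$. Hence every scan satisfies
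\begin{equation}\label{eq:prior}
\ln\pi(\text{scan})\ge-\tfrac43\alpha|V|-\Lambda .
\end{equation}

\noindent\emph{Step 2: Load implies competition.}
We claim that every scan satisfies
\begin{equation}\label{eq:load}
\Lambda\le2\tau/\alpha+2\alpha|V| .
\end{equation}
Fix the scan, let $V_c\subseteq V$ be its set at the start of the turn of $c$, and draw the coins of the sparse auction. Say that $c$ \emph{singles out} $j$ if $j$ is open at his turn and $(c,j)$ is the only kept edge from $c$ into $W(c,j)\setminus V_c$. This has probability at least $\alpha\,\omega(c,j)$, independently for different guides. So $j$ is singled out by some guide with probability at least
\[
1-e^{-\alpha\ell_j}\ge\alpha(1-\alpha)\ell_j .
\]
Since $Z$ is independent of the edges, the expected number of singled-out items outside $Z$ is at least $\alpha(1-\alpha)(1-\alpha^2)\Lambda\ge\alpha\Lambda/2$.

A guide singles out at most one item. Indeed, if $j\ne j'$ are open and $w(c,j')\ge w(c,j)$, then $j'\in W(c,j)\setminus V_c$, so singling out $j$ requires $(c,j')$ to be deleted.

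Take an optimal matching of $(C,Z)$ on the kept edges. Suppose that $c$ singles out $j\notin Z$ and is not matched into $V$. Then he is either unmatched or matched to an item outside $W(c,j)$. Moving him to $j$ gains at least $\theta/2$, so $g_j\ge\theta/2$. At most $|V\cap Z|$ guides are matched into $V$, and each of them accounts for at most one singled-out item. Taking expectations gives $\tau\ge\alpha\Lambda/2-\alpha^2|V|$, which is~\eqref{eq:load}.

\medskip\noindent\emph{Step 3: A bound for all scans at once.}
Every item of $H$ is matched by $\mu$, because its marginal value is positive. So these items lie in $Y_R$ independently with probability $1/2$. Neither the scans nor $\pi$ depend on the split of $Q$. Let
\[
\Xi=\max_{\text{scans}}\Big(\tfrac13|V\cap H|-|V\cap H\cap Y_R|+\ln\pi(\text{scan})\Big).
\]
Since $e^{1/3}(1+e^{-1})/2<1$, we have
\[
\E[e^\Xi]\le\sum_{\text{scans}}\pi(\text{scan})\Big(e^{1/3}\,\frac{1+e^{-1}}2\Big)^{|V\cap H|}\le1 .
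\]
By Jensen's inequality, $\E[\Xi]\le0$.

\medskip\noindent\emph{Step 4: The scan that belongs to $v$.}
At the turn of $c$, consider the open items $j$ with $w(c,j)-v_c>\theta$. Pick one with the smallest $w(c,j)$, and pass if there is none. Every item in the chosen window has $r_j>\theta/2$. Thus
\begin{equation}\label{eq:inside}
|V|\le|\{j:r_j>\theta/2\}|,\qquad |V\cap H\cap Y_R|\le|\{j\in Y_R:f_j>\theta/2\}| .
\end{equation}
Conversely, let $f_j>\theta$. Then $j\in H$, and some guide has $w(c,j)-v_c>\theta$. As $v_c\ge0$, also $w(c,j)>\theta$. At the turn of this guide, $j$ is already in $V$, or it has load at least $1$, or it is open and lies in the chosen window. At most $\Lambda$ items have load at least $1$, so
\[
|V\cap H|\ge|\{j:f_j>\theta\}|-\Lambda .
\]
Using the definition of $\Xi$, then~\eqref{eq:prior} and then~\eqref{eq:load}, we obtain
\begin{align*}
|V\cap H\cap Y_R|&\ge\tfrac13|\{j:f_j>\theta\}|-\tfrac43\Lambda-\tfrac43\alpha|V|-\Xi\\
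&\ge\tfrac13|\{j:f_j>\theta\}|-\frac{8\tau}{3\alpha}-4\alpha|V|-\Xi .
\end{align*}
Insert~\eqref{eq:inside}, take expectations, drop $\E[\Xi]\le0$, and integrate over $\theta>0$. By Lemma~\ref{lem:sparse},
\[
\int_0^\infty\tau\,d\theta=\sum_{j\in Y}\E[\min\{h_j,2g_j\}]\le\frac{2T}{\alpha^2}.
\]
The result is $2\,\E[f(Y_R)]\ge\frac13\E[f(Y)]-8\alpha\,\E[r(Y)]-\frac{16T}{3\alpha^3}$, which implies the lemma.
\end{proof}

\subsection{Payments of the Customers}

\begin{lemma}\label{lem:pay}
Let $r\ge0$ and $f_j=\min\{r_j,h_j\}$. In VCG on $(Q,Y)$ with reserves $q=\alpha r$, the customers pay at least
\[
\alpha f(Y_R)-\alpha^2r(Y)-\VCG(Q,Y).
\]
\end{lemma}
\begin{proof}
Let $p^0$ be the VCG prices of $(Q,Y)$ without reserves. Let $\mu'$ and $p'$ be the matching and the prices with reserves. Then $p'_j\ge q_j$, with equality for unsold items. Write $\mu(i)$ and $\mu'(i)$ for the items of bidder $i$, where a null item $\bot$ of value and price zero stands for being unmatched. By (F2), $\mu(i)$ maximizes the utility of $i$ at prices $p^0$, and $\mu'(i)$ does so at prices $p'$. With $d=p'-p^0$, adding these two conditions gives
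\[
\Delta_i:=d_{\mu(i)}-d_{\mu'(i)}\ge0 .
\]
In the sum of all $\Delta_i$, items matched in both $\mu$ and $\mu'$ cancel. An item matched only in $\mu$ has $d_j\le q_j$, and one matched only in $\mu'$ has $d_j\ge0$. Hence
\begin{equation}\label{eq:delta}
\sum_{i\in Q}\Delta_i\le q(Y)=\alpha\,r(Y).
\end{equation}

Let $j=\mu(i)\ne\bot$. We show that $\Delta_i>0$ implies $p'_j\ge h_j$. Start at $j_0=j$, let $b_s$ be the bidder with $\mu(b_s)=j_s$, and set $j_{s+1}=\mu'(b_s)$. If the sequence returns to $j_0$, then the numbers $\Delta_{b_s}$ sum to zero, so $\Delta_i=0$. Otherwise it ends at $\bot$ or at an item unmatched in $\mu$. In that case, moving each $b_s$ from $j_s$ to $j_{s+1}$ turns $\mu$ into a matching that avoids $j$. Therefore
\[
h_j\le\sum_s\big(w(b_s,j_s)-w(b_s,j_{s+1})\big)\le\sum_s\big(p'_{j_s}-p'_{j_{s+1}}\big)\le p'_j .
\]

Bidder $i$ pays $P_i=p'_{\mu'(i)}\ge d_{\mu'(i)}=p'_j-p^0_j-\Delta_i$. If $\Delta_i=0$, this gives $P_i+p_j^0\ge q_j\ge\alpha f_j$. If $\Delta_i>0$, it gives $P_i+p^0_j\ge(f_j-\Delta_i)^+$. In both cases
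\[
P_i+p_j^0\ge\alpha(f_j-\Delta_i).
\]
Sum this over $j\in Y_R$ and apply~\eqref{eq:delta}.
\end{proof}

\subsection{Proof of Competitive Ratio}

\begin{proof}[Proof of Proposition~\ref{prop:offline}]
Let $T'$ be the expected revenue of the reserve auction given $C$, $Q$ and $Y$. Apply Lemmas~\ref{lem:pay}, \ref{lem:general} and~\ref{lem:sparse} to the maximizer $v$ of $\Phi$:
\[
T'\ge\frac\alpha6\,\E\big[f(Y)-30\alpha\,r(Y)\big]-\frac{4T}{\alpha^2}.
\]
By (F1) we have $h_j\ge h_j(S,Y)$, so $f(Y)-30\alpha\,r(Y)\ge\Phi(v)$. Now remove the conditioning and use Lemma~\ref{lem:signal}. The expected revenue is
\[
\E\Big[\frac{T'+T}2\Big]\ge\frac{\alpha^2}8\,\E\Big[T'+\frac{4T}{\alpha^2}\Big]\ge\frac{\alpha^3}{48}\,2^{-13}p(X)\ge2^{-55}p(X).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add dummies so that $n$ is even and $k=n/2\ge m$. Let $t>k$. Given $X_t$, the set $I_t$ is uniform by Lemma~\ref{lem:indep}. It therefore contains any two given bidders with probability $\frac{t(t-1)}{n(n-1)}\ge\frac14$. By Lemma~\ref{lem:indep}(b), Proposition~\ref{prop:offline} and~\eqref{eq:avail}, the expected revenue is at least
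\[
\sum_{t=k+1}^n\frac1t\cdot2^{-55}\cdot\frac k{t-1}\,p(J)=2^{-55}\Big(1-\frac kn\Big)\VCG=2^{-56}\,\VCG .
\]
For the second statement, run this mechanism with probability $\varepsilon/2$ and that of~\cite{R19} otherwise. The latter has expected welfare at least $(1/e-1/n)\OPT$. With enough dummies, this is at least $(1-\varepsilon/2)\OPT/e$.
\end{proof}

\section{Items with Multiplicities}

Now let every item have $B$ copies. In an equilibrium, copies of the same item have the same price, since the winner of a dearer copy would prefer a cheaper one. Let $(u,p)$ be an equilibrium of the full market with revenue $B\,p(J)=\WAL$. After adding dummies, fix an optimal matching that assigns all copies. Let $O_j$ be the set of the $B$ bidders who receive item $j$.

\begin{lemma}\label{lem:copies}
Let $A\subseteq I$ and $N_j=|O_j\cap A|$. For every $\beta\ge0$, VCG on the bidders $A$ with $s_j$ copies of each item $j$ earns at least
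\[
\sum_jp_j\min\{s_j,\ \beta(N_j-s_j)\}.
\]
\end{lemma}
\begin{proof}
Items with $s_j=0$ contribute zero, so we ignore them. Let $(u',p')$ be the VCG equilibrium of the smaller market, and put $d_j=(p_j-p'_j)^+\in[0,p_j]$.

A bidder $i\in O_j\cap A$ has $u_i'\ge w(i,j)-p_j'=u_i+p_j-p'_j$, so $(u_i'-u_i)^+\ge d_j$. On the other hand, a bidder who wins item $j'$ in the smaller market has $u'_i-u_i\le p_{j'}-p'_{j'}\le d_{j'}$, and a bidder who wins nothing has $u_i'=0$. Summing over $A$ yields $\sum_jN_jd_j\le\sum_js_jd_j$. Hence the revenue is
\[
\sum_js_jp_j'\ge\sum_j\Big((p_j-d_j)\,s_j+d_j\,\beta(N_j-s_j)\Big).
\]
Each summand is at least $p_j\min\{s_j,\beta(N_j-s_j)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Add dummies so that $n\ge20$ and $k=\lfloor n/e\rfloor\ge mB$. Fix $t\ge4n/5$. Then $y=k/(t-1)$ lies in $[1/3,2/3]$. Let $s_j$ be the stock of $j$ before step $t$, and let $N_j=|O_j\cap I_t|$. Since $s_j$ is an integer between $0$ and $B$, and $N_j\le B$,
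\[
\min\{s_j,N_j-s_j\}\ge\min\{s_j,B-s_j\}-(B-N_j)\ge\frac{s_j(B-s_j)}{B-1}-(B-N_j).
\]
The product $s_j(B-s_j)$ counts ordered pairs of copies of which the first is in stock and the second is not. By~\eqref{eq:avail}, its expectation is at least $B(B-1)(y-y^2)\ge\frac29B(B-1)$. Also $\E[N_j]=Bt/n$.

By Lemma~\ref{lem:copies} with $\beta=1$ and Lemma~\ref{lem:indep}(b), step $t=n-l$ earns at least $\frac1n(\frac29-\frac ln)\WAL$ in expectation. Summing over $l=0,\dots,\lfloor n/5\rfloor$ gives at least $\frac15(\frac29-\frac1{10})\WAL\ge\WAL/41$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Add dummies so that $n\ge mB$. Define
\[
\nu_t=Bt/n,\qquad s_t=\max\{0,\lfloor\nu_t-\lambda\sqrt{\nu_t}\rfloor\}.
\]
Run Algorithm~\ref{alg:frame} with VCG, displaying $s_t$ copies of every item that is still in stock, even if fewer copies remain. The display has size at most $m\nu_t\le t$. We will use the bounds
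\begin{equation}\label{eq:st}
1-\frac{s_t}{\nu_t}\le\frac{\lambda+1}{\sqrt{\nu_t}},\qquad\frac1n\sum_{t=1}^n\frac1{\sqrt{\nu_t}}\le\frac2{\sqrt B}.
\end{equation}

\emph{Availability.} By Lemma~\ref{lem:indep}(a), an item in stock loses a copy in step $t$ with probability $s_t/t\le B/n$. The probability $\rho_t$ that it has run out before step $t$ is thus at most $\Pr[\mathrm{Bin}(t-1,B/n)\ge B]$. Counting the successes after the $B$-th one in $n$ independent trials, we get
\begin{equation}\label{eq:out}
\frac1n\sum_{t=1}^n\rho_t\le\frac1B\,\E\big[(\mathrm{Bin}(n,B/n)-B)^+\big]\le\frac1{2\sqrt B}.
\end{equation}
The last step uses $\E[(\xi-\E\xi)^+]\le\frac12\sqrt{\mathrm{Var}\,\xi}$, which holds for any random variable $\xi$.

\emph{Welfare.} Fix $t$. The number $N_j=|O_j\cap I_t|$ is hypergeometric with mean $\nu_t$ and variance at most $\nu_t$, and it is independent of the stock. Since $s_t\le\nu_t$, we have
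\[
\E[\min\{N_j,s_t\}]\ge s_t-\E[(\nu_t-N_j)^+]\ge s_t-\sqrt{\nu_t}/2 .
\]
Give each displayed item $j$ to a uniformly random subset of $O_j\cap I_t$ of size $\min\{N_j,s_t\}$. By symmetry, this serves each member of $O_j$ with probability $(1-\rho_t)\,\E[\min\{N_j,s_t\}]/B$. VCG obtains at least this welfare. By Lemma~\ref{lem:indep}(b) and $tB=n\nu_t$, step $t$ contributes at least
\[
\frac1n\Big(1-\rho_t-\frac{\lambda+3/2}{\sqrt{\nu_t}}\Big)\OPT .
\]
Summing with~\eqref{eq:st} and~\eqref{eq:out} gives the welfare bound.

\emph{Revenue.} Suppose $s_t\ge1$. Put $b=\lambda\sqrt{\nu_t}/2$ and $s'=\nu_t-b$, so that $s'-s_t\ge b$. For $\beta=s_t/(s'-s_t)$,
\[
\min\{s_t,\beta(N_j-s_t)\}=s_t\Big(1-\frac{(s'-N_j)^+}{s'-s_t}\Big).
\]
The Chernoff bound $\Pr[N_j\le\nu_t-x]\le e^{-x^2/(2\nu_t)}$ also holds for sampling without replacement~\cite{Hoe63}. Since $\lambda\geq2$, it gives
\[
\frac{\E[(s'-N_j)^+]}{s'-s_t}\le\frac1b\int_b^\infty e^{-x^2/(2\nu_t)}\,dx\le\frac{\nu_t}{b^2}\,e^{-b^2/(2\nu_t)}\le e^{-\lambda^2/8}.
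\]
By Lemmas~\ref{lem:copies} and~\ref{lem:indep}, step $t$ therefore earns at least
\[
\frac1n(1-\rho_t)\frac{s_t}{\nu_t}\big(1-e^{-\lambda^2/8}\big)\WAL\ \ge\ \frac1n\Big(1-\rho_t-\frac{\lambda+1}{\sqrt{\nu_t}}-e^{-\lambda^2/8}\Big)\WAL .
\]
This holds trivially if $s_t=0$. Summing with~\eqref{eq:st} and~\eqref{eq:out} completes the proof.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
For $j=1,\dots,m$, let bidder $j$ have value $2$ for item $j$ and $0$ for all others. Let bidder $0$ have value $1$ for every item. Each item has VCG price $1$.

Consider the market $(I_t,X_t)$ of some step. If bidder $0$ has not arrived, or if bidder $j$ has not arrived for some $j\in X_t$, then all bidders can receive a favorite available item at the same time. All VCG prices are then zero. Otherwise the arriving bidder pays at most $1$, and every later bidder has value zero for all remaining items. So at most one payment is positive.
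\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Let $N=2^K$. The items are the pairs $(i,l)$ with $1\le i\le N$ and $0\le l\le K$, so $K=\Theta(\log m)$. Bidder $0$ has value $2^l$ for item $(i,l)$. Bidder $i\ge1$ has the same value $x_i$ for all items $(i,l)$, and value $0$ for the others. The $x_i\in\{1,2,4,\dots,2^K\}$ are independent with $\Pr[x_i\ge2^l]=2^{-l}$.

Let $X=\{(i,\log_2x_i):1\le i\le N\}$. In the market $(I,X)$, removing any one bidder leaves the optimal welfare unchanged. Hence $\VCG(I,X)=\sum_ix_i$, which has expectation $N(K/2+1)$.

Now fix a truthful mechanism, its coins and all reports except that of a bidder $i\ge1$. He faces a price for each item and can pay a positive amount only for the cheapest of his own items. If its price is $q$, his expected payment is at most $q\Pr[x_i\ge q]\le1$. Bidder $0$ pays at most $N$. The expected revenue is thus at most $2N$, and on some instance the ratio is at least $(K+2)/4$.
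\end{proof}

\section{Discussion and Outlook}

The two lower bounds help to explain Theorem~\ref{thm:main}. A witness determines the prices he sets through a single unknown number, his utility, and in equilibrium every item he values above that number is sold. The trainers can therefore test a guess for it. In Proposition~\ref{prop:sub}, the benchmark may hide arbitrary items from the witness, and this structure is lost. With two or more copies no witness is needed, because the winners of an item can be made to compete with each other.

\paragraph{Running Time and Constants}
We do not know whether a constant revenue ratio for single copies can be achieved in polynomial time. Lemmas~\ref{lem:general} and~\ref{lem:pay} hold for any choice of $v$, so it would suffice to approximate the maximum of $\Phi$ within a constant factor. The best ratio is also open, and it may be far closer to the single-item ratio $4$ of~\cite{HKP04} than our analysis shows.

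\paragraph{Welfare and Revenue Together}
For $B\ge2$, one mechanism is $e$-competitive for welfare and constant-competitive for revenue. For $B=1$, our revenue guarantee tends to zero as the welfare ratio tends to $e$. We do not know whether this is necessary. We also do not know whether the factor $\sqrt{\log B}$ in the simultaneous guarantee of Theorem~\ref{thm:large} can be removed.

\section{Conclusion}

A truthful mechanism that sees unit-demand bidders in random order can collect a constant fraction of the offline VCG revenue, if computation is unrestricted. Charging VCG prices on the market seen so far does not achieve this for single copies, but it does as soon as every item has two. With many copies, a polynomial-time mechanism obtains almost all of the welfare and the revenue, however many items there are. All three results rest on the observation that the independency property of~\cite{R19} holds for any offline matching auction, once unsold items are discarded at the appropriate rate.

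\end{document}
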